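# Approximation thresholds for the One-Warehouse Multi-Retailer problem under general holding costs and order capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split & uncross algorithm of Gayon, Massonnet, Rapine and Stauffer is a 2-approximation for the One-Warehouse Multi-Retailer (OWMR) problem under very general costs. We prove limits on its guarantee and on its scope, always with stationary ordering costs at the retailers.

Unless P = NP, the best achievable factor is exactly 2 in two extensions of their model. In the first, holding costs satisfy only the inequalities used in their analysis. In the second, holding costs are time windows, the warehouse pays per truck and every retailer may have a capacity.

A constant capacity on warehouse orders excludes every constant factor, under both of their general holding cost structures. Over $T$ periods, with demands encoded in binary, a factor $(1-\varepsilon)\ln T$ is NP-hard for stationary stepwise holding costs. For time windows and retailers that may be served from warehouse stock, we prove an $\Omega(\log T)$ bound and match it with a randomized algorithm. With time windows, $N$ retailers and capacities at both levels, a factor $2^{\log^{1-\varepsilon}(NT)}$ is impossible unless NP has quasi-polynomial algorithms.

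*Key words:* hardness of approximation, multi-echelon inventory problem, capacitated lot-sizing

---

## 1. Introduction

In the OWMR problem, $N$ retailers with known demands over $T$ periods are replenished through a single warehouse. Orders and stocks are costly at both levels, and all demands must be met on time at minimum total cost. The Joint Replenishment Problem (JRP) is the case in which the warehouse keeps no stock.

Gayon et al. (2017) solve one single-echelon problem per location and repair the resulting schedules. This *split & uncross* algorithm has a guarantee of 2 with nonlinear holding costs and with truckload procurement costs. A variant handles order capacities at the W-retailers, those whose stock is cheaper to keep at the warehouse. The authors note that their argument fails for a capacity at the warehouse or at one of the remaining retailers, the J-retailers. We ask whether the factor 2 and these restrictions come from the method or from the problem.

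**Literature review.** The uncapacitated problem is NP-hard (Arkin et al. 1989). With fixed ordering costs and Monge holding costs, Levi et al. (2008b) give a 1.8-approximation. If the retailers' ordering costs vary over time, the problem is as hard as set cover (Chan et al. 2002), so these costs are usually assumed stationary. Under that assumption, the strongest published lower bound we know is the APX-hardness of the JRP with deadlines (Nonner and Souza 2009, Bienkowski et al. 2015). It excludes only factors close to 1. Suriyanarayana et al. (2023) obtain set cover hardness for a different model, with rejections and fairness constraints.

A capacity on the joint order is compatible with a constant factor when holding costs are linear and there are no item ordering costs. Levi et al. (2008a) give a 2-approximation for a constant capacity, and Li (2020) a 10-approximation for time-varying capacities. Levi et al. (2008a) and Gayon et al. (2017, §6) leave open the combination of such a capacity with item ordering costs.

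**Contributions of this work.** Our results are summarized below. The cost structures are defined in §2 and §3.

| Theorem | Capacities | Costs | Excluded factor | Achieved factor |
|---|---|---|---|---|
| 1 | none | weakly metric holding costs, fixed ordering costs | $2-\varepsilon$ | $2$ |
| 2 | retailers | windows, $\lambda$-linearly sandwiched warehouse cost, $\lambda\ge2$ | $\lambda-\varepsilon$ | $\lambda$ |
| 3 | warehouse | stationary level dependent holding costs | $(1-\varepsilon)\ln T$ | – |
| 4 | warehouse | windows, W-retailers only, fixed ordering costs | $c\ln T$ for some $c>0$ | $O(\log T)$, randomized |
| 5 | both levels | windows, fixed ordering costs | $2^{\log^{1-\varepsilon}(NT)}$ | – |

The first four lower bounds assume P ≠ NP. The last assumes that NP has no quasi-polynomial algorithms. Theorems 3 and 4 use exponentially large demands, encoded in binary.

The costs in Theorems 2–5 satisfy the general cost assumptions of Gayon et al., so only the capacities are new. The main obstacle is stationarity. A retailer must order at least once, and further orders cost the same as the first, so optional orders cannot directly play the role of sets. We overcome this by nesting many copies of a hard instance around one compulsory order. The warehouse capacity keeps the copies from interacting.

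Section 2 gives the model. Sections 3 and 4 prove the two exact thresholds. Section 5 treats a capacity at the warehouse, and §6 capacities at both levels.

*Remark.* We do not decide whether 2 is optimal under the exact hypotheses of Gayon et al. Nor do we settle the warehouse capacity question for linear holding costs.

## 2. Model and notation

The warehouse has index 0, and retailer $i$ has demand $d^i_t$ in period $t$. All quantities are integers and initial stocks are zero. A unit of $d_t^i$ is served by a pair $(r,s)$ with $r\le s\le t$: the warehouse orders it in period $r$ and the retailer in period $s$.

**Holding costs.** We use the two structures of Gayon et al. (2017).

With *level dependent* costs, location $i$ pays $h^i(x)$ in each period that it ends with stock $x$. We only need stationary functions. They are nonnegative and nondecreasing, and $h^0$ is subadditive. A W-retailer has $h^i\ge h^0$. A J-retailer has $h^i(y+q)-h^i(y)\le h^0(x+q)-h^0(x)$ for all $x,y,q\ge0$.

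With *shelf age dependent* costs, a unit of $d^i_t$ served by $(r,s)$ pays $h^{it}_{rs}\ge0$. These costs are *metric* if they are nonincreasing in $r$ and each retailer is of one of two types:

- For a W-retailer, $h^{it}_{rs}$ is nonincreasing in $s$, and $h^{it}_{rs}\le h^{it}_{rt}+h^{it}_{ss}$.
- For a J-retailer, $h^{it}_{rs}$ is nondecreasing in $s$, and $h^{it}_{rr}$ is nonincreasing in $r$.

*Window costs* are the special case that models perishable goods. Each demand has a release date $a^{it}\le t$, and
$$
h^{it}_{rs}=\begin{cases}0&\text{if } r\ge a^{it}\text{, and either } r=s \text{ or } i \text{ is a W-retailer},\\ +\infty&\text{otherwise.}\end{cases}
$$
A demand is *rigid* if $a^{it}=t$. In our reductions, $+\infty$ may be replaced by a number of polynomial length that exceeds the excluded factor times the optimal cost. The resulting costs are metric. They also have the Monge property of Levi et al. (2008b), since they do not depend on $s$ for W-retailers.

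**Procurement costs.** Retailer $i$ pays a stationary fixed cost $K^i$ per order. The warehouse pays a fixed cost $K^0_t$, except in §4, where it pays $p_t(x)$ for an order of size $x>0$. Such costs are *$\lambda$-linearly sandwiched* if
$$A_t+bx\le p_t(x)\le\lambda(A_t+bx)$$
for given numbers $A_t,b\ge 0$. The Full Truck Load (FTL) cost $\lceil x/B\rceil$ is 2-linearly sandwiched, with $A_t=1/2$ and $b=1/(2B)$.

**Capacities.** A capacity $C^i$ bounds the quantity that retailer $i$ orders in a period. A capacity $C$ does the same for the warehouse. All capacities are constant over time.

**Policies.** We write $\mathscr C(\pi)$ for the cost of a policy and $\mathscr C^*$ for the optimum, assumed finite. A policy is feasible if it respects the capacities and the windows. Gayon et al. restrict attention to first come first served policies. We do not, since this restriction can destroy feasibility when windows are combined with capacities.

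## 3. Optimality of the split & uncross algorithm

**Assumptions.** There are no capacities in this section. We call shelf age dependent costs *weakly metric* if, for every demand and all $r\le s\le t$:

(WM1) $h^{it}_{rt}$ is nonincreasing in $r$, and $h^{it}_{ss}$ is nonincreasing in $s$.

(WM2) $\max\{h^{it}_{rt},h^{it}_{ss}\}\le h^{it}_{rs}\le h^{it}_{rt}+h^{it}_{ss}$.

The metric costs of a W-retailer satisfy both conditions. What is given up is monotonicity at the pairs with $r<s<t$. The analysis of Gayon et al. (2017, §4.2) does not need it, as we now recall.

**Lemma 1.** *The split & uncross algorithm is a 2-approximation for weakly metric holding costs.*

*Proof.* The algorithm solves a single-echelon problem at the warehouse with unit holding costs $\frac12h^{it}_{rt}$, and one at each retailer with unit holding costs $\frac12h^{it}_{ss}$. By (WM1), these are shortest path problems. By the left inequality of (WM2), their optimal values sum to at most $\mathscr C^*$.

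Suppose that these solutions order a demand in periods $r$ and $s$, respectively. If $r\le s$, the demand is served by $(r,s)$, at a unit cost of at most $h^{it}_{rt}+h^{it}_{ss}$. Otherwise it is served by $(s^+,s^+)$, where $s^+\le r$ is the first warehouse order at or after $s$. The unit cost is then at most $h^{it}_{ss}$. Each retailer order creates at most one new order, so the total cost is at most twice the sum of the single-echelon values. □

**Construction.** A label cover instance consists of a bipartite graph $(U,V,E)$ that is regular on each side, label sets $\Sigma_U$ and $\Sigma_V$, and maps $\varphi_e:\Sigma_U\to\Sigma_V$. A labeling satisfies $e=(u,v)$ if $\varphi_e$ maps the label of $u$ to that of $v$. For every $\eta>0$, it is NP-hard to decide whether all edges can be satisfied or at most a fraction $\eta$ can (Arora et al. 1998, Raz 1998).

Fix $0<\delta<1$, and set $M=2/\delta^2$ and $\eta=\delta/M^2$. By replicating all edges, we may assume that the degree $\Delta$ of the vertices of $U$ is at least $1/\delta$.

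The horizon consists of three consecutive blocks, indexed by $V\times\Sigma_V$, by $\Sigma_U$ and by $\{1,\dots,\Delta\}$. A warehouse order costs $\delta|E|/|V|$ in the first block and $2|E|$ elsewhere.

Each $u\in U$ is a retailer with $K^u=\delta\Delta$. It has one unit demand in each period of the third block, and these demands are matched with its edges. For the demand in period $t$, matched with $e=(u,v)$, we set $h^{ut}_{rs}=1$ in the following cases:

(a) $s=t$;

(b) $r=s$, and this period is not in the first block;

(c) $s$ is a period $\alpha$ of the second block, and $r=(v,\varphi_e(\alpha))$.

In all other cases $h^{ut}_{rs}=2$.

Thus $h^{ut}_{rt}=1$ for all $r$, while $h^{ut}_{ss}$ equals 2 in the first block and 1 afterwards. Moreover, $h^{ut}_{rs}=2$ whenever $s$ is in the first block. Conditions (WM1) and (WM2) follow.

**Lemma 2.** *If all edges can be satisfied, then $\mathscr C^*\le(1+2\delta)|E|$. If at most a fraction $\eta$ can, then $\mathscr C^*\ge(2-2\delta)|E|$.*

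*Proof.* Given a labeling that satisfies all edges, order once per vertex, in the period of its label. Each level pays $\delta|E|$ for its orders, and every demand is served as in (c).

For the second claim, consider a policy of cost less than $2|E|$. The warehouse orders only in the first block, so case (b) does not occur. A demand served as in (a) has a retailer order of its own in period $t$, which costs $\delta\Delta\ge1$. Hence every demand not served as in (c) accounts for a cost of at least 2.

Let $\ell(u)$ be the number of orders of retailer $u$, and $\ell(v)$ the number of warehouse orders in $\{v\}\times\Sigma_V$. By regularity, the total ordering cost is
$$\delta\sum_{(u,v)\in E}\bigl(\ell(u)+\ell(v)\bigr)<2|E|.$$
Hence at most $\delta|E|$ edges have $\ell(u)+\ell(v)>M$.

Label each vertex independently and uniformly among the labels that correspond to its orders, or arbitrarily if there are none. An edge served as in (c) with $\ell(u)+\ell(v)\le M$ is satisfied with probability at least $1/M^2$. So there are at most $\eta M^2|E|=\delta|E|$ such edges.

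In total, at most $2\delta|E|$ demands are served as in (c). Each of them pays 1, and the bound follows. □

Letting $\delta$ tend to zero gives the first threshold.

**Theorem 1.** *Consider the uncapacitated OWMR problem with weakly metric holding costs and fixed ordering costs, which may vary over time at the warehouse. The split & uncross algorithm is a 2-approximation, and for every $\varepsilon>0$ a factor $2-\varepsilon$ is NP-hard to achieve.*

## 4. Capacity constraints at the retailers

**Assumptions.** Holding costs are window costs, and every retailer may have a capacity. The warehouse is uncapacitated, and its procurement costs are $\lambda$-linearly sandwiched for a fixed rational $\lambda\ge2$.

The uncrossing step can be adapted to this setting. The proof is given in Appendix A.

**Lemma 3.** *Under these assumptions, there is a polynomial $\lambda$-approximation.*

**Selectors.** The lower bound blocks periods with rigid demands, a familiar device in scheduling. Given a nonempty set $P$ of periods and an integer $q\ge1$, a *$(P,q)$-selector* is a J-retailer with capacity $q$, no ordering cost, and the following demands:

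- a rigid demand $q$ in each period outside $P$;
- a *flexible* demand $q$ in period $\max P$, with release date 1.

The rigid demands exhaust the retailer's capacity outside $P$, and a J-retailer cannot be served from warehouse stock. Hence the warehouse must order the flexible demand in periods of $P$. Conversely, every way of dividing it among these periods is feasible for the selector.

We use the following result of Dinur et al. (2005), in the unweighted form obtained by duplicating vertices. For every $\delta>0$, it is NP-hard to decide whether a hypergraph on $n$ vertices has a vertex cover of size at most $\delta n$, or only covers of size at least $(1-\delta)n$.

**Theorem 2.** *With window costs, capacities at the retailers and $\lambda$-linearly sandwiched warehouse costs, $\lambda\ge2$, the factor $\lambda$ is achievable in polynomial time. For every $\varepsilon>0$, a factor $\lambda-\varepsilon$ is NP-hard to achieve, even if all retailers are J-retailers with $C^i=1$ and $K^i=0$. For $\lambda=2$, hardness holds with the stationary FTL cost $\lceil x/B\rceil$.*

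*Proof.* By Lemma 3, only the lower bound remains. Take a hypergraph with $n$ vertices and $B$ edges, and identify its vertices with the periods. For each edge $e$, create an $(e,1)$-selector and a second retailer with a rigid unit demand in each period of $e$.

Let $p_t(x)=1$ for $0<x\le B$, and $p_t(x)=\lambda$ for $x>B$. These costs are $\lambda$-linearly sandwiched with $A_t=1$ and $b=0$.

The rigid demands total exactly $B$ in every period. Therefore a feasible policy costs $n+(\lambda-1)|X|$, where $X$ is the set of periods in which some flexible unit is ordered. This set meets every edge. Conversely, all flexible units can be ordered within any given vertex cover. Thus
$$\mathscr C^*=n+(\lambda-1)\tau,$$
where $\tau$ is the minimum size of a vertex cover. The two cases of Dinur et al. are separated by the ratio
$$\frac{1+(\lambda-1)(1-\delta)}{1+(\lambda-1)\delta},$$
which tends to $\lambda$ as $\delta\to0$.

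Finally, no warehouse order exceeds $2B$. For $\lambda=2$, the cost $p_t(x)$ coincides with $\lceil x/B\rceil$ on this range. □

## 5. Capacity constraint at the warehouse

In this section the warehouse has capacity $C$ and the retailers are uncapacitated.

We reduce from set cover, with elements $1,\dots,n$ and sets $S_1,\dots,S_m$. Let $\nu_e\ge1$ be the number of sets containing $e$, and $\tau$ the minimum size of a cover. For every $\varepsilon>0$, it is NP-hard to find a cover of size at most $(1-\varepsilon)\tau\ln n$, on instances with $m$ polynomial in $n$ (Dinur and Steurer 2014).

A capacity constrains only total quantities over intervals of time. As in classical knapsack reductions, we use geometric weights to recover individual elements from such totals. Set $w_e=m^{e-1}$.

**Lemma 4.** *Suppose that $X\subseteq\{1,\dots,m\}$ satisfies*
$$\sum_{i\in X}\ \sum_{f\in S_i,\ f\le e}w_f\ \ge\ \sum_{f\le e}w_f\qquad\text{for } e=1,\dots,n.\tag{1}$$
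*Then the sets indexed by $X$ form a cover.*

*Proof.* If $e$ is not covered, the left side is at most $m\sum_{f<e}w_f=\sum_{f\le e}w_f-1$. □

### 5.1. Level dependent holding costs

Gayon et al. motivate level dependent costs by a charge per storage rack. This cost alone makes the capacitated problem hard.

**Theorem 3.** *For every $0<\varepsilon<1$, it is NP-hard to approximate the OWMR problem with a constant warehouse capacity and level dependent holding costs within $(1-\varepsilon)\ln T$, when demands are encoded in binary. This holds with no ordering costs, a linear holding cost at the warehouse, and J-retailers with stationary costs $h^i(x)=c^i\lceil x/C\rceil$.*

*Proof.* Set
$$L=\lceil n/\varepsilon\rceil,\qquad T=L+n,\qquad C=m\sum_e w_e,\qquad H=mL.$$
Retailer $i\le m$ has $c^i=1$, and a demand $w_e$ in period $L+e$ for each $e\in S_i$. An additional *filler* retailer has $c^i=H$. Its demand is 0 in period 1, $C$ in periods $2,\dots,L$, and $C-(\nu_e-1)w_e$ in period $L+e$. The total demand of period $L+e$ is therefore $C+w_e$.

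Let $h^0(x)=Hx$. Since $\lceil(y+q)/C\rceil-\lceil y/C\rceil\le q$ for integers $q\ge0$, all retailers are J-retailers.

*From a cover to a policy.* Take a minimum cover and assign each element $e$ to a set $i(e)$ of the cover that contains it. Retailer $i(e)$ receives its demand of period $L+e$ in period 1. All other demands are ordered when due. The capacity is respected. At most $\tau$ retailers ever hold stock, and each holds at most $C$ units. Hence $\mathscr C^*\le\tau T$.

*From a policy to a cover.* We show that a feasible policy $\pi$ yields a cover of size at most $\mathscr C(\pi)/L$. If the warehouse or the filler ever holds stock, then $\mathscr C(\pi)\ge mL$ and we take all the sets.

Otherwise the filler uses the whole capacity in periods $2,\dots,L$. Let $X$ be the set of retailers with positive stock at the end of period $L$. They received this stock in period 1, so $\mathscr C(\pi)\ge L|X|$.

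Over periods $L+1,\dots,L+e$, demand exceeds capacity by $\sum_{f\le e}w_f$. The excess must be served from the stocks of $X$, and each retailer serves only its own demand. This gives (1), so $X$ is a cover.

A $(1-\varepsilon)\ln T$-approximation would thus approximate set cover within
$$(1-\varepsilon)\frac TL\ln T\le(1-\varepsilon^2)\bigl(\ln n+O(1)\bigr),$$
which is NP-hard. □

### 5.2. Shelf age dependent holding costs

We now show that fixed ordering costs lead to the same difficulty under window costs, even without J-retailers.

**Free capacity.** The *free capacity* of a period is $C$ minus the total rigid demand of that period. Any nonnegative integer free capacities can be prescribed. It suffices to take $C$ large and to add a filler W-retailer with no ordering cost and suitable rigid demands.

The next lemma allows many copies of an instance to share the same retailers.

**Lemma 5 (Isolation).** *Suppose that the periods and the non-rigid demands are partitioned into groups $1,\dots,Q$ such that, for every $g$:*

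*(i) the total demand of group $g$ equals the total free capacity of group $g$;*

*(ii) in any feasible policy, the warehouse orders the demands of group $g$ in periods of groups $1,\dots,g$.*

*Then every feasible policy orders the demands of each group in periods of that group, and uses all the free capacity.*

*Proof.* We use induction on $g$. The demands of groups $1,\dots,g-1$ exhaust the free capacity of these groups. By (ii), the demands of group $g$ are then ordered in its own periods. By (i), they exhaust its free capacity. □

**Construction.** We nest $m$ copies of the set cover instance. There are $T=2mn$ periods, numbered $-mn,\dots,-1,1,\dots,mn$. For a copy $g$ and an element $e$, write $\langle g,e\rangle=(g-1)n+e$.

- Each set $S_i$ gives a W-retailer with $K^i=1$. Warehouse orders are free.
- For each copy $g$ and each $e\in S_i$, retailer $i$ has a demand $w_e$ in period $\langle g,e\rangle$, with release date $-\langle g,e\rangle$.
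- The free capacity is $(\nu_e-1)w_e$ in period $-\langle g,e\rangle$. It is $\sum_ew_e$ in period $\langle g,1\rangle$, and 0 in the other positive periods.

**Lemma 6.** *We have $\mathscr C^*\le 2m\tau$, and every feasible policy $\pi$ yields a cover of size at most $\mathscr C(\pi)/m$.*

*Proof.* Take a minimum cover and define $i(e)$ as in Theorem 3. Serve the demand of retailer $i(e)$ in period $\langle g,e\rangle$ by the pair $(\langle g,1\rangle,\langle g,1\rangle)$. Serve the other $\nu_e-1$ non-rigid demands of that period by the pair $(-\langle g,e\rangle,-1)$. This respects the free capacities. The retailers place at most $m$ paid orders in period $-1$ and at most $\tau$ per copy. Hence $\mathscr C^*\le m+m\tau\le2m\tau$.

Conversely, let group $g$ consist of the demands of copy $g$ and the periods $\pm\langle g,e\rangle$, $e=1,\dots,n$. Its demand and its free capacity both equal $\sum_e\nu_ew_e$. Its windows contain only periods of groups $1,\dots,g$. So Lemma 5 applies.

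Let $X_g$ be the set of retailers $i\le m$ that order in a positive period of group $g$. Fix $e$, and consider the demands of copy $g$ for the elements $f\le e$. They total $\sum_{f\le e}\nu_fw_f$. The only negative periods available to them are the periods $-\langle g,f\rangle$ with $f\le e$, whose free capacity is $\sum_{f\le e}(\nu_f-1)w_f$.

Thus the warehouse orders at least $\sum_{f\le e}w_f$ of these units in positive periods of group $g$. Each such unit reaches its retailer by period $\langle g,e\rangle$, so it belongs to a retailer of $X_g$. Hence $X_g$ satisfies (1) and is a cover. Since $\sum_g|X_g|\le\mathscr C(\pi)$, the smallest $X_g$ has the required size. □

The logarithmic order is also achievable. The proof is given in Appendix B.

**Lemma 7.** *With window costs, uncapacitated W-retailers only, fixed ordering costs and a warehouse capacity, a randomized polynomial algorithm finds a feasible policy of expected cost $O(\log T)\,\mathscr C^*$.*

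**Theorem 4.** *Consider the OWMR problem with window costs, uncapacitated W-retailers only, fixed ordering costs, a constant warehouse capacity and demands encoded in binary. It has a randomized $O(\log T)$-approximation. For some constant $c>0$, a factor $c\ln T$ is NP-hard to achieve, even with $K^0_t=0$ and $K^i\in\{0,1\}$.*

*Proof.* The upper bound is Lemma 7. By Lemma 6, a $\rho$-approximation gives a $2\rho$-approximation for set cover. On the hard instances, $\ln T=\ln(2mn)=O(\ln n)$. □

## 6. Capacity constraints at both levels

Selectors and nested copies together can simulate an arbitrary network.

An instance of *fixed-charge flow* is a loopless directed graph $(V,E)$ with $m$ arcs, integer capacities $u_e\ge1$, costs $c_e\ge0$, a source, a sink and an integer $F$. The goal is a cheapest set of arcs that supports a flow of value $F$. We assume that one exists, and denote its cost by $z^*$. For every $0<\varepsilon<1$, this problem has no $2^{\log^{1-\varepsilon}|V|}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. See Chakrabarty et al. (2015), whose instances have polynomially many arcs, and the earlier work of Even et al. (2005).

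**Preprocessing.** Let $\gamma$ be the least value such that the arcs of cost at most $\gamma$ support the flow. Then $\gamma\le z^*\le m\gamma$. We delete the arcs of cost greater than $m\gamma$, which does not change $z^*$, and set $Q=m^2$. The remaining arcs satisfy
$$\sum_ec_e\le Qz^*.\tag{2}$$

**Construction.** We build $Q$ copies of the network. Each arc $e$ receives its own block of $2Q$ consecutive periods, in the order
$$e^-_Q,\ \dots,\ e^-_1,\ e^+_1,\ \dots,\ e^+_Q.$$
After these blocks come the periods $v_g$, for $v\in V$ and $g=1,\dots,Q$.

Each arc $e$, with tail $v$ and head $v'$, gives the following retailers:

- One uncapacitated W-retailer, also called $e$, with ordering cost $c_e$. For each $g$, it has a demand $u_e$ in period $e^+_g$, with release date $e^-_g$.
- For each $g$, a *tail selector* with parameters $(\{v_g,e_g^-\},u_e)$ and a *head selector* with parameters $(\{e_g^+,v'_g\},u_e)$.

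Warehouse orders are free. Using a filler, we give free capacity $u_e$ to the periods $e_g^-$ and $e_g^+$. We give period $v_g$ the free capacity
$$\sum_{e\text{ leaving }v}u_e-F_v,$$
where $F_v$ equals $F$ at the source, $-F$ at the sink and 0 elsewhere. This number is nonnegative because a flow of value $F$ exists.

**Lemma 8.** *We have $\mathscr C^*\le2Qz^*$, and every feasible policy $\pi$ yields a feasible set of arcs of cost at most $\mathscr C(\pi)/Q$.*

*Proof.* For an arc $e$ from $v$ to $v'$, a copy $g$ and an integer $0\le x_e\le u_e$, consider the following warehouse orders for the three non-rigid demands.

| | $v_g$ | $e_g^-$ | $e_g^+$ | $v'_g$ |
|---|---|---|---|---|
| tail selector | $u_e-x_e$ | $x_e$ | | |
| retailer $e$ | | $u_e-x_e$ | $x_e$ | |
| head selector | | | $u_e-x_e$ | $x_e$ |

These orders fill the periods $e_g^-$ and $e_g^+$ exactly. Summed over the arcs, they fill period $v_g$ exactly if and only if
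$$\sum_{e\text{ leaving }v}x_e-\sum_{e\text{ entering }v}x_e=F_v.\tag{3}$$

*From a flow to a policy.* Let $x$ be an integral flow on an optimal set of arcs, and use these orders in every copy. Retailer $e$ collects in period $e_1^-$ all its units ordered in the periods $e^-_g$. It orders in $e_g^+$ only if $x_e>0$. By (2), the cost is at most $\sum_ec_e+Qz^*\le2Qz^*$.

*From a policy to a flow.* Let group $g$ consist of the periods and the non-rigid demands with index $g$. Its demand and its free capacity both equal $3\sum_eu_e$. Its flexible demands can use only periods of group $g$. The window $[e_g^-,e_g^+]$ contains only periods of groups $1,\dots,g$. So Lemma 5 applies.

Fix $g$, and let $x_e$ be the flexible quantity that the tail selector of $e$ orders in $e_g^-$. The only other demand of group $g$ that can use this period belongs to retailer $e$. As the period is full, $u_e-x_e$ units of this demand are ordered there. The remaining $x_e$ units are ordered in $e_g^+$, the only other period of group $g$ in its window. That period is also full, so the head selector orders $u_e-x_e$ flexible units there and $x_e$ in $v'_g$.

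The orders of copy $g$ therefore follow the table. All the periods $v_g$ are full, so (3) holds and $x$ is a flow of value $F$.

If $x_e>0$, the warehouse orders in period $e_g^+$ some units that are due at retailer $e$ in the same period. This retailer then pays $c_e$ in period $e_g^+$. These payments are distinct for distinct copies, so the support of one of the $Q$ flows costs at most $\mathscr C(\pi)/Q$. □

**Theorem 5.** *Consider the OWMR problem with window costs, stationary fixed ordering costs and constant capacities at both levels. A $\rho$-approximation for it gives a $2\rho$-approximation for fixed-charge flow. In particular, for every $0<\varepsilon<1$, it has no $2^{\log^{1-\varepsilon}(NT)}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

*Proof.* The first claim follows from Lemma 8. On the hard instances, $NT$ is polynomial in $|V|$. Hence $2\cdot2^{\log^{1-\varepsilon}(NT)}\le2^{\log^{1-\varepsilon/2}|V|}$ for large $|V|$. □

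## 7. Perspectives

Under window costs, capacities at the retailers keep the problem approximable within a constant. A capacity at the warehouse forces at least a logarithmic factor, and the two together make the problem at least as hard as fixed-charge flow.

Any constant factor with a warehouse capacity must therefore use more than the general cost assumptions of Gayon et al. Linear holding costs are the natural candidate, and our reductions do not apply to them. We also do not know whether constant factors remain excluded in the settings of Theorems 3 and 4 when demands are polynomially bounded. Finally, by Theorem 1, any improvement on the factor 2 for metric holding costs must use monotonicity beyond (WM1) and (WM2).

## Appendix A: Proof of Lemma 3, §4

We give each uncapacitated retailer a capacity larger than its total demand. For $a\le t$, define
$$k^i(a,t)=\Bigl\lceil\frac1{C^i}\sum_{u\le t:\ a^{iu}\ge a}d^i_u\Bigr\rceil .$$
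Let $R$ and $Y$ be the sets of periods in which the warehouse and retailer $i$ may order. Write $a^+$ for the first period of $R$ at or after $a$, with $a^+=T+1$ if there is none. We claim that retailer $i$ can be served if and only if, for all $a\le t$,
$$|Y\cap R\cap[a,t]|\ge k^i(a,t)\quad\text{for a J-retailer},\tag{4}$$
$$|Y\cap[a^+,t]|\ge k^i(a,t)\quad\text{for a W-retailer}.\tag{5}$$

A unit of $d^i_u$ can be delivered in the periods of $Y\cap R\cap[a^{iu},u]$ in the first case, and of $Y\cap[(a^{iu})^+,u]$ in the second. So both conditions are necessary. For sufficiency, Hall's condition need only be checked on intervals. For a J-retailer, this is (4). For a W-retailer, (5) first shows that all delivery windows are nonempty. To check an interval ending at $t$, apply (5) with $a$ equal to the earliest release date among the demands whose delivery windows lie in that interval.

**Splitting phase.** Choose $R$ to minimize $\sum_{r\in R}A_r$ subject to (4) and (5) for all retailers, with $Y=\{1,\dots,T\}$. When $k^i(a,t)\ge1$, condition (5) then says that $R$ meets $[a,\,t-k^i(a,t)+1]$.

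For each retailer, choose a smallest set $Z$ such that $|Z\cap[a,t]|\ge k^i(a,t)$ for all $a\le t$.

These are covering programs with interval matrices. They are totally unimodular and can be solved in polynomial time. The ordering periods of an optimal policy are feasible for them. With $D$ the total demand and $Z_i$ the set chosen for retailer $i$, we obtain
$$\mathscr C^*\ge\sum_{r\in R}A_r+bD+\sum_iK^i|Z_i|.\tag{6}$$

**Uncrossing a J-retailer.** Start with $Y=\emptyset$ and consider the periods $z\in Z$ one at a time. Add to $Y$ the first period of $R\setminus Y$ at or after $z$, and the last one at or before $z$, whenever they exist.

Consider an interval $I=[a,t]$. If $R\cap I\subseteq Y$, then (4) holds by the choice of $R$. Otherwise some $r\in R\cap I$ was never added. Each $z\in Z\cap I$ then added a new period lying between $z$ and $r$. Hence $|Y\cap I|\ge|Z\cap I|$, and (4) holds because $Y\subseteq R$.

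**Uncrossing a W-retailer.** Start with $Y=Z$. For each $z\in Z$ in turn, add the first period outside $Y$ at or after $z^+$, if there is one.

If $[a^+,t]\subseteq Y$, then (5) holds by the choice of $R$. Otherwise each $z\in Z$ with $a\le z<a^+$ has $z^+=a^+$ and added a new period of $[a^+,t]$. The other periods of $Z\cap[a,t]$ already lie in $Y\cap[a^+,t]$. Hence $|Y\cap[a^+,t]|\ge|Z\cap[a,t]|$, and (5) holds.

In both cases $|Y|\le2|Z|$, and a maximum flow computation gives the quantities. The resulting policy costs at most
$$\lambda\Bigl(\sum_{r\in R}A_r+bD\Bigr)+2\sum_iK^i|Z_i|,$$
which is at most $\lambda\mathscr C^*$ by (6). □

## Appendix B: Proof of Lemma 7, §5.2

We use a theorem of Chekuri et al. (2022). The input is a weighted set system and $h$ linear covering inequalities, with nonnegative coefficients, in the indicator variables of the covered elements. If some subfamily satisfies the inequalities, their randomized polynomial algorithm finds one of expected weight $O(\beta+\log h)$ times the optimum. Here $\beta$ is a guarantee for set cover relative to its natural linear relaxation, valid on all subsystems. If every set has at most $d$ elements, the greedy algorithm gives $\beta\le1+\ln d$.

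Create an element $(i,I)$ for each location $i$ and each interval $I$ of periods. An order of location $i$ in period $s$ is a set, weighted by its fixed cost, that covers the elements $(i,I)$ with $s\in I$. Thus $d\le T^2$. Let $z(i,I)$ indicate that $(i,I)$ is covered, with $z(i,I)=0$ when $I$ is empty.

Each positive demand needs an order of its retailer within its window. This is a single inequality: the sum of $z(i,[a^{it},t])$ over the positive demands must be at least their number.

Since the retailers are uncapacitated W-retailers, we may deliver $d^i_t$ with the last order of retailer $i$ in its window, say in period $s^{it}$. The warehouse must then order it in $[a^{it},s^{it}]$. Note that $s^{it}\le u$ if and only if $z(i,[u+1,t])=0$. By Hall's theorem, the warehouse can order all demands if and only if, for all $a\le u$,
$$C\sum_{r=a}^{u}z(0,[r,r])+\sum_{(i,t):\ a^{it}\ge a}d^i_t\,z(i,[u+1,t])\ \ge\sum_{(i,t):\ a^{it}\ge a}d^i_t.$$

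Hence the feasible choices of ordering periods are described by $h\le T^2+1$ covering inequalities. The cited theorem gives such a choice of expected cost $O(\log T)\,\mathscr C^*$, and a maximum flow computation gives the quantities. □
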